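# Coalitions and free riders among slowly learning active inference agents in the many-player Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical active inference agents that learn in lockstep come to cooperate in the Iterated Prisoner's Dilemma. We determine what groups of these agents do once the lockstep is broken. Payoffs are additive, actions are chosen deterministically, each belief update is made with probability $\rho<1$, and the learning rate $\eta$ tends to zero. All conclusions hold with probability tending to one.

In a fully connected group of $N\ge3$ identical agents, with the original payoffs and small $\rho$, exactly $\lfloor N/2\rfloor+1$ agents become permanent cooperators and the rest free ride. This holds while $N\ln N$ is at most a small multiple of $\ln(1/\eta)$. Once $N\ge\ln(1/\eta)$, everyone ends up defecting. At high reward precision we treat every fixed connected network, every $\rho\in(0,1)$ and learning rates with bounded ratios. Some cooperation always emerges, and we describe it in graph-theoretic terms. Unless the network is a star, it falls short of full cooperation. Finally, in two high-precision regimes, we prove that a suitable weight on parameter information gain makes every agent cooperate.

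## 1 Introduction

Demekas, Heins and Klein [1] showed that two selfish Bayesian agents can leave the Nash equilibrium of the Prisoner's Dilemma. Each agent learns how its opponent's move depends on its own. Since the two agents are identical, they try cooperation at the same moment, and each concludes that cooperation is reciprocated. That paper closes with two questions. What happens when many such agents interact on a network? And what changes when they also seek information about their transition model?

If identical agents update in perfect synchrony, they act as one and all cooperate on any network. We therefore let each agent skip a belief update at random. We prove three results in the limit of slow learning.

1. In a fully connected group with sufficiently asynchronous updates, identical agents split into a bare majority of cooperators and a minority of free riders. For odd or large groups, the size of this coalition is the same across an open set of payoffs. The group must be of at most roughly logarithmic size in $1/\eta$, and larger groups defect (Theorem 1).
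2. On any fixed network, at high reward precision, the cooperators form separate clusters that are each held together by a single agent. Arbitrarily rare skipped updates rule out full cooperation on every connected network other than a star (Theorem 2).
3. At high precision, information gain can bring in every agent. We show this for fully connected groups with sufficiently asynchronous updates, and for arbitrary networks when cooperation is costly (Theorem 3).

To our knowledge, no earlier result determines the long-run outcome for more than two of these agents without exact synchrony. Complete proofs are in the Supplementary Information.

### 1.1 Iterated Prisoner's Dilemma in groups

Agents occupy the vertices of a connected graph with $N\ge2$ vertices. In each round, each agent plays one action, C or D, against all of its neighbours. If a fraction $f$ of them cooperate, it receives $Bf-c$ for cooperating and $Bf$ for defecting, where $0<c<B$. The rewards $[3,1,4,2]$ of [1] at precision $\beta$ are, up to an additive constant, the case $B=2\beta$, $c=\beta$. We call this the *reference game*.

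Schelling [2] drew attention to the smallest coalition that gains from cooperating in a many-person dilemma, and Riker [3] to minimal winning coalitions in politics. Our description of networks uses Morris's notion of a cohesive set [4]. Macy [5] found in simulations that reinforcement learners can lock into cooperation when enough of them try it together by chance. Karandikar et al. [6] proved cooperation results for two players with evolving aspirations. In other models, coalitions are allowed to revise their actions jointly [7]. Our agents have no such ability.

The closest rigorous results concern algorithmic collusion between two learners. Synchronised experiments can make bandit algorithms collude [8], and two symmetric deterministic bandit learners do so in the Prisoner's Dilemma [9]. Q-learners display a related coupling [10].

### 1.2 Active inference

An active inference agent selects the action of least expected free energy. With unambiguous observations, this means maximising expected reward plus the entropy of the predicted outcome. An optional novelty term rewards information about the model's parameters [11].

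Work on games since [1] includes simulations with two and three players [12] and agents that value their partner's welfare [13]. Our agents remain selfish. Breaking synchrony is a classical test for spatial models of cooperation [14], and learning times are randomised in [12] for the same reason.

## 2 Group Dynamics

| Variable name | Notation |
|---|---|
| Benefit and cost of cooperation | $B$, $c$ |
| Total count and mean of the belief attached to action $u$ | $n_u$, $m_u$ |
| Learning rate of agent $i$ | $\eta_i$ |
| Probability of updating in a round | $\rho$ |
| Weight on parameter information gain | $\gamma\ge0$ |
| Score (negative expected free energy) of action $u$ | $I_u$ |

*Table 1: Variables and notation.*

For each of its actions $u$, an agent holds a Dirichlet belief about how a neighbour moves when it plays $u$. The mean $m_u$ is the predicted probability of cooperation. Initially $n_u=1$ and $m_u=1/2$, as in [1]. Let $h$ be the binary entropy in nats, and let $V(x)=Bx+h(x)$. The scores are

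$$I_{\mathrm C}=V(m_{\mathrm C})-c+\frac{\gamma}{n_{\mathrm C}},\qquad I_{\mathrm D}=V(m_{\mathrm D})+\frac{\gamma}{n_{\mathrm D}}.\tag{1}$$

The agent cooperates if and only if $I_{\mathrm C}>I_{\mathrm D}$. After the round it tosses an independent coin. With probability $\rho$ it updates the belief for the action it played, using the fraction $f$ of its neighbours that cooperated:

$$n_u\leftarrow n_u+\eta_i,\qquad n_um_u\leftarrow n_um_u+\eta_i f.\tag{2}$$

In [1] there is one such pair of beliefs for each outcome of the previous round. Section A.1 explains why it suffices to follow a single pair.

Two quantities govern the outcome:

$$\ell=V(\tfrac12)-c+\gamma,\qquad p=\frac12+\frac{\gamma}{B}.\tag{3}$$

Here $\ell$ is the initial score of cooperation. To first order in $\eta_i$, an agent's first attempt at cooperation raises this score if $f>p$ and lowers it if $f<p$.

A nonempty set of agents is *cohesive* if each member has at least a fraction $p$ of its neighbours in the set. A fraction is *attainable* if it equals $j/d$, where $d$ is the degree of some agent and $0\le j\le d$. Let $g>0$ be the distance from $p$ to the largest attainable fraction strictly below $p$. We assume throughout that

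$$\ell>0,\qquad V(x)-c\ge\ell\quad\text{for }x=1\text{ and for every attainable }x\ge p.\tag{4}$$

Thus cooperation is eventually tried, and cooperating in a cohesive set meets prior expectations. Taking $x=1$ gives $B\ge2\ln2+2\gamma$, so $p<1$. When $\gamma=0$, assumption (4) says that $B\ge2\ln 2$ and $c<B/2+\ln2$. This includes the reference game for every $\beta\ge1$.

We write *with high probability* (w.h.p.) to mean with probability tending to one as $\eta\to0$. The payoffs, $\gamma$ and $\rho$ are held fixed.

### 2.1 The analytic coalition size

At first everyone defects and $I_{\mathrm D}$ falls. After order $1/\eta$ rounds it reaches $\ell$. Skipped updates spread these arrival times over order $\eta^{-1/2}$ rounds, so the agents begin to experiment one at a time. While they are too few to form a cohesive set, their experiments fail. Once there are just enough of them, they cooperate simultaneously by chance before the next agent arrives. The others then find that defection pays, and never try anything else.

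The main difficulty is that each experiment rewards the defectors and so delays their experiments. We have to show that this feedback cannot halt the process.

**Theorem 1.** *Let the graph be complete, and let $\gamma=0$, $B\ge2$ and $0<c<B/2+\ln2$. There are $\rho_0>0$ and $N_0$ such that, for each $\rho\in(0,\rho_0)$, the following hold for some $a>0$. The group size $N$ may depend on $\eta$.*

*(i) Suppose that every agent has learning rate $\eta$, that $N\ge3$ is odd or at least $N_0$, and that $N\ln N\le a\ln(1/\eta)$. Then w.h.p. exactly $\lfloor N/2\rfloor+1$ agents cooperate forever from some round on, and the others never cooperate.*

*(ii) Suppose that all learning rates are at least $\eta$ and that $N\ge\ln(1/\eta)$. Then w.h.p. every agent defects forever from some round on.*

*In the reference game with $\beta\ge1$ one can take $N_0=3$. In that game, for fixed $N\ge2$ and $\beta\ge N\ln2$, the conclusion of (i) holds for identical agents and every $\rho\in(0,1)$.*

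The fraction one half is the prior mean. When $c/B$ is small, a much smaller coalition would already be profitable. It does not form because its members would see less cooperation than they expected. Together, the two parts place the critical group size at $(\ln(1/\eta))^{1+o(1)}$.

## 3 Generalising the model

### 3.1 Networks and different learning rates

A *keystone* of a cohesive set is a member that belongs to every cohesive subset of it. If the keystone leaves, the whole set unravels.

**Theorem 2.** *Fix a connected graph, $g_0>0$ and $\Lambda\ge1$. There is $\varepsilon_0>0$ with the following property. Suppose that (4) holds, $g\ge g_0$, $\ell\le\varepsilon_0B$, $\rho\in[1/\Lambda,1)$, and all learning rates lie in $[\eta,\Lambda\eta]$. Then w.h.p. every agent's action is eventually constant, and the final set $Z$ of cooperators has these properties:*

*(a) $Z$ is cohesive, and in particular nonempty.*

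*(b) Every connected component of $Z$ has a keystone.*

*(c) Every cohesive set contains a member of $Z$ or a neighbour of one.*

*Conversely, let $\Lambda\ge3^N$. Any set that satisfies (c) and whose components are minimal cohesive sets is w.h.p. the final set, for suitable ratios of learning rates.*

In the reference game with $\gamma=0$ we have $\ell=\ln2$ and $g\ge1/(2N)$. The theorem therefore applies to any given network once $\beta$ is large. On a long ring, for example, the cooperators end in runs of two or three, separated by runs of one to three defectors.

**Corollary.** *Fix a connected graph that is not a star, and fix $\Lambda$. Consider the reference game with $\gamma=0$ and $\beta$ sufficiently large, with $\rho$ and the learning rates as in Theorem 2. Then w.h.p. some agents eventually cooperate forever and some eventually defect forever.*

*Proof.* Remove any agent together with its neighbours of degree one. Some agents remain, because the graph is not a star. Each has lost at most one neighbour, and if it has lost one then its degree is at least two. The remainder is therefore cohesive. So the set of all agents has no keystone, and Theorem 2 gives the claim. ∎

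The precision required here does not grow as $\rho\to1$. Yet at $\rho=1$ identical agents all switch together and cooperate forever. In this regime, full cooperation is destroyed by any positive rate of skipped updates.

### 3.2 Parameter information gain

By (3), information gain raises the threshold $p$. Trying an action uses up some of its novelty, so a curious agent needs more reciprocation to persist. Small coalitions then dissolve, which leaves time for larger ones to form.

**Theorem 3.**

*(i) Consider a fixed complete graph, the reference game, and agents with common learning rate $\eta$. Let $\gamma=\nu\beta$, where $0<\nu<1$ and $(N-1)(1+\nu)/2$ is not an integer. For $\beta$ sufficiently large and then $\rho$ sufficiently small, w.h.p. exactly*

$$1+\left\lceil \frac{(N-1)(1+\nu)}{2}\right\rceil$$

*agents eventually cooperate forever, and the others never cooperate. If $\nu>(N-3)/(N-1)$, all agents cooperate.*

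*(ii) Consider a fixed connected graph of maximum degree $\Delta\ge2$, with $\rho$ and the learning rates as in Theorem 2. Fix $c/B\in(1-1/\Delta,1)$ and let $B$ be sufficiently large. If $\gamma=c-B/2$, then w.h.p. every agent eventually cooperates forever.*

In the games of part (ii), agents with $\gamma=0$ would never cooperate, since $I_{\mathrm C}<0\le I_{\mathrm D}$ in every round.

## 4 Conclusion

In the regimes above, the mechanism of [1] survives the loss of synchrony but produces a different outcome. Agents recruit only as many cooperators as they need to confirm their expectations, and their neighbours learn to free ride. Information gain makes the agents harder to satisfy, and in doing so can produce full cooperation.

Our results are asymptotic, and we have not optimised the constants. They do not cover rare skipped updates at moderate precision, unequal learning rates at $\rho=1$, stochastic action selection, or beliefs conditioned on purely local histories. A factor of order $\ln\ln(1/\eta)$ remains between the two group sizes in Theorem 1.

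## A Supplementary Information

### A.1 Generative model

The negative expected free energy in [1] is the expected log preference plus the entropy of the predicted outcome. Up to a constant, this is (1) with $\gamma=0$. For Dirichlet counts $a_1,a_2$ with sum $n$, the usual approximation to parameter information gain [11] is

$$\sum_{o}\frac{a_o}{n}\cdot\frac12\left(\frac1{a_o}-\frac1n\right)=\frac1{2n}.$$

Weighting it gives the term $\gamma/n$.

Now suppose that agents keep separate beliefs for each value of a public state, meaning a finite-valued function of the past action profiles. Take $N=2$, $\rho=1$ and $\gamma=0$, and let the state be the previous profile. This is the deterministic model of [1].

Attach an independent sequence of coins to each state, to be used on successive visits. The beliefs for a state are consulted and changed only on those visits. The profiles played there consequently form a copy of the process (1)–(2). For a fixed graph, our conclusions thus hold w.h.p. in every state that is visited infinitely often. The set of cooperators may depend on the state.

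### A.2 Inference and learning

Suppose an agent updates action $u$ after observing $f$, and put $\mu=n_u/(n_u+\eta_i)$. Concavity of $V$ and Taylor expansion give, respectively,

$$I_u'\ge\mu I_u+(1-\mu)\big(V(f)-c\,\mathbf 1_{u=\mathrm C}\big),\tag{A.1}$$

$$I_u'-I_u=\frac{\eta_i}{n_u}\Big[V'(m_u)(f-m_u)-\frac{\gamma}{n_u}\Big]+O(\eta_i^2).\tag{A.2}$$

The error is uniform when $m_u$ stays away from $0$ and $1$. Define $\theta,s\in(0,1)$ by

$$V(\theta)=\ell,\qquad \varphi(s)=\ell,\qquad\text{where }\varphi(x)=V(x/2)+\gamma x.$$

Since $V$ is concave and $V(0)<\ell<V(1)$, we have $V(x)<\ell$ exactly when $x<\theta$. The function $\varphi$ increases from $0$ to $\ell+c$. An agent that has seen only defection has $I_{\mathrm D}=\varphi(1/n_{\mathrm D})$.

**Lemma 1.**

*(a) A cooperator has $I_{\mathrm D}<\ell$.*

*(b) If a defector switches after observing $f$, its new score satisfies $I_{\mathrm D}\ge V(f)$. Hence $f<\theta$.*

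*(c) If all members of a cohesive set cooperate in some round, they cooperate forever.*

*(d) Suppose $\ell<gB$. Almost surely, an agent that eventually observes only fractions below $p$ cooperates finitely often.*

*Proof.* (a) Only the score of the chosen action changes, so $\min(I_{\mathrm C},I_{\mathrm D})$ never increases. The same monotonicity is familiar from bandit index policies [15]. At the first switch, this minimum drops below $\ell$.

(b) A switch requires $I_{\mathrm D}$ to fall. Now apply (A.1) and then (a).

(c) Each member observes an attainable $f\ge p$. By (A.1), (4) and (a), its new score is at least $\min(I_{\mathrm C},\ell)>I_{\mathrm D}$.

(d) Otherwise $n_{\mathrm C}\to\infty$ almost surely and $\limsup m_{\mathrm C}\le p-g$. The tangent to $V$ at $1/2$ gives $V(x)-c\le\ell+B(x-p)$. So $\limsup I_{\mathrm C}\le\ell-gB<0$. This is impossible because $I_{\mathrm D}\ge0$. ∎

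### A.3 Deriving the formation of a coalition

Put $K=1/\eta$ and $z_i=K(I_{\mathrm C}-I_{\mathrm D})/B$, so that agent $i$ cooperates exactly when $z_i>0$. Let $\mathcal F_t$ be the history before the coins of round $t$ are tossed. It determines the actions in that round. We write $\Delta X$ for a one-round increment, and expectations of increments are conditional on $\mathcal F_t$. The letter $M$ denotes a positive constant, independent of $K$, which may change from line to line. Times are rounded to integers.

Let $Z_t$ be the union of all cohesive sets of cooperators in round $t$. By Lemma 1(c), it can only grow. We use the following terms.

- A cooperator outside $Z_t$ is *transient*.
- An agent that is neither in nor adjacent to $Z_t$ is *free*.
- A *cohort* is the set of agents that switch to C in the same round.

In each application we choose times $t_0<t_1$ of order $K$. Agent $i$ *wakes* at the first time $\tau_i\ge t_0$ at which it is free and $z_i\ge-K^{0.1}$, and it is *awake* from then on. We work on a high-probability event in $\mathcal F_{t_0}$ on which nobody has cooperated or woken by time $t_0$.

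We will construct stopping times $\zeta_i\le\zeta\le t_1$, with $i$ free before $\zeta_i$, and adapted processes $\Phi_i$. They have four properties.

**(P1)** Before $\zeta$, a free agent has $m_{\mathrm D}\le1/2$ and $|\Delta z_i|\le M$.

**(P2)** There are constants $\lambda,\alpha\in(0,1)$ such that, for $t_0\le t<\zeta_i$,

$$\mathbb E\big[e^{\lambda\Phi_i(t+1)}\mathbf 1_{t+1<\zeta_i}\mid\mathcal F_t\big]\le(1-\alpha)e^{\lambda\Phi_i(t)}+M.$$

**(P3)** W.h.p., $\Phi_i(\tau_i)\le2K^{0.1}$ whenever $\tau_i<\zeta_i$.

**(P4)** Let $1\le L\le\ln K$. Call $t$ an *opportunity* if all members $i$ of some cohesive set have $t<\zeta_i$ and $\Phi_i(t)\le L$. After an opportunity, $Z$ grows within $ML$ rounds with conditional probability at least $e^{-MNL}$.

Iterating (P2) from a stopping time $\tau<\zeta_i$, as in Hajek's drift method [16], gives

$$\mathbb E\big[e^{\lambda\Phi_i(\tau+r)}\mathbf 1_{\tau+r<\zeta_i}\mid\mathcal F_\tau\big]\le(1-\alpha)^re^{\lambda\Phi_i(\tau)}+M.\tag{A.3}$$

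**Proposition 2.** *Assume (P1)–(P4). Either let $N$ be fixed, or let the constants be independent of $N$ and let $N\ln N\le a\ln K$ for a sufficiently small $a>0$. Then w.h.p.:*

*(a) Any two agents that wake before $\zeta$ do so more than $3K^{0.2}$ rounds apart.*

*(b) For each $j$ with $\tau_j<\zeta$, there is no cohesive set all of whose members $i$ have $\tau_i\le\tau_j$ and $\zeta_i>\tau_j+2K^{0.2}$.*

*Proof.* (a) Suppose that $j\ne l$, $\tau_j\le\tau_l<\zeta$ and $\tau_l-\tau_j\le3K^{0.2}$. By (P1), agent $l$ defects up to and including round $\tau_l$. At time $\tau_j$ it has

$$m_{\mathrm D}\le\tfrac12,\qquad |I_{\mathrm D}-\ell|\le BK^{-0.7}.\tag{A.4}$$

Run a second process with the same coins, in which $l$ is forced to defect. The two processes agree through time $\tau_l$. In the second, neither the actions nor $\tau_j$ depend on the coins of $l$.

Condition on all coins except those of $l$ before $t_0$. We may assume that, in the second process, nobody cooperates before $t_0$ and $\tau_j\le t_1$. The score of $l$ at $\tau_j$ is then $V(x/n)+\gamma/n$. Here $x\ge1/2$ is fixed, and $n=n'+\eta_lX\le M$, with $n'$ fixed and $X$ binomial with parameters $t_0$ and $\rho$.

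Where $x/n\le1/2$, this score decreases in $n$ at rate at least $Bx/n^2\ge1/M$. So at most $MK^{0.3}$ values of $X$ satisfy (A.4). Each has probability at most $MK^{-1/2}$. A union bound over pairs gives failure probability at most $MN^2K^{-0.2}$.

(b) By (P3), (A.3), Markov's inequality and a union bound over $i$ and $t$, w.h.p.

$$\Phi_i(t)\le3K^{0.1}\quad\text{whenever }\tau_i\le t<\zeta_i.\tag{A.5}$$

Take $L=a_1(\ln K)/N$, with $a_1\le 1$ small enough that the probability in (P4) is at least $K^{-0.1}$. Take $a=\lambda a_1/4$. Then $L\to\infty$ and $N^2e^{-\lambda L}\le e^{-\lambda L/2}\to0$.

For $K^{0.2}\le r\le2K^{0.2}$, call a triple $(i,j,r)$ *bad* if

$$\tau_i\le\tau_j,\quad \tau_j+r<\zeta_i,\quad \Phi_i(\tau_j)\le3K^{0.1},\quad \Phi_i(\tau_j+r)>L.$$

By (A.3), each triple is bad with probability at most $Me^{-\lambda L}$. So w.h.p. there are fewer than $K^{0.2}/3$ bad triples. If this and (A.5) hold but (b) fails, there are at least $K^{0.2}/2$ opportunities.

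However, $Z$ grows at most $N$ times. At most $MNL$ opportunities can therefore be followed by growth within $ML$ rounds. By (P4), the expected number of opportunities is at most $MNLK^{0.1}=o(K^{0.2})$. Markov's inequality finishes the proof. ∎

### A.4 Full derivation of Theorem 1(i)

Let the graph be complete and let all learning rates equal $\eta$. A set is cohesive exactly when it has at least $k=1+\lceil p(N-1)\rceil$ members. Define

$$w=\frac{k-1}{N-1},\qquad b=\frac{sV'(s/2)}{B},\qquad q=\frac s2+\frac{\gamma s}{V'(s/2)}.$$

**Proposition 3.** *Suppose that some $f_1<p$ satisfies*

$$b(w-q)<p-f_1.\tag{A.6}$$

*Suppose also that either $f_1=p-g$ and $\rho\in(0,1)$, or $f_1>\theta$ and $\rho$ is sufficiently small. Then, for fixed $N$, w.h.p. exactly $k$ agents eventually cooperate forever and the others never cooperate.*

*If $\gamma=0$, $f_1>\theta$, and (A.6) holds with some $w_0$ in place of $w$, then the bound on $\rho$ and the conclusion are uniform over all $N$ with $w\le w_0$ and $N\ln N\le a\ln K$, for some $a>0$.*

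*Proof.* In the uniform case $g\ge1/(2N)$, and all constants below are independent of $N$.

**Increments.** Put

$$t_0=(1/s-1)K/\rho-K^{0.6},\qquad \zeta=t_1=t_0+K^{0.7}.$$

Binomial concentration shows that w.h.p. nobody cooperates by time $t_0$, and that every $-z_i(t_0)$ is of order $K^{0.6}$. For the next $2K^{0.7}$ rounds, $(n_{\mathrm C},m_{\mathrm C},n_{\mathrm D},m_{\mathrm D})$ stays within $O(K^{-0.3})$ of $(1,1/2,1/s,s/2)$. By (A.2), an update therefore gives

$$\Delta z_i=\begin{cases}f-p+O(K^{-0.3})&\text{for a cooperator},\\ b(q-f)+O(K^{-0.3})&\text{for a defector}.\end{cases}\tag{A.7}$$

This proves (P1). While $Z$ is empty, cooperators observe $f\le p-g$. Each of their updates lowers $z_i$ by at least $g/2$, and so $z_i\le bq+1$.

**The potential.** Let $\zeta_i$ be the first time at which $t=t_1$, or $Z$ is nonempty, or $k$ agents other than $i$ are awake.

Call a round *crowded* if $Z$ is empty and there are cooperators who observe $f>f_1$. When $f_1=p-g$, no round is crowded. When $f_1>\theta$, nobody switches to C after a crowded round, by Lemma 1(b). Set

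$$y_i=(-z_i-2)^+,\qquad \psi=\frac1{N-1}\sum_{j\ne i}\max(z_j,-2),$$

$$R=\frac{M_1\mathbf 1_{\text{crowded}}}{g(N-1)}\sum_{j\text{ cooperating}}(z_j+2),$$

and define

$$\Phi_i=y_i+\omega\psi+R,\qquad \omega=\frac{b}{bq+p-f_1}.$$

The constant $M_1$ is chosen below. We have $|\psi|\le M$ and $0\le R\le MN$, which gives (P3). By (A.6), $\omega w<1$.

Let $X=\Delta y_i+\omega\Delta\psi$ in an uncrowded round. In a crowded round, subtract from this a further $M_1/(2N-2)$ for each cooperator that updates. Let $E$ be the event that the current round is uncrowded and the next is crowded. Then

$$\Delta\Phi_i\le X+MN\mathbf 1_E.$$

Also $|X|\le M(\xi_i+\bar\xi)$, where $\xi_i$ indicates that $i$ updates and $\bar\xi$ is the fraction of agents that update. Hence $\mathbb EX^2\le M\rho$.

**Drift.** In a crowded round more than $f_1(N-1)$ agents cooperate. So $\mathbb EX\le-\rho$ if $M_1$ is large.

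Now take an uncrowded round before $\zeta_i$ in which $y_i\ge bq+1$. Agent $i$ defects, and we let $f$ be the fraction it observes. There are $f(N-1)$ cooperators, all awake, and at most $(w-f)(N-1)$ other awake defectors. Agents that are not awake do not change $\psi$. By (A.7),

$$\begin{aligned}\mathbb EX&\le\rho\big[b(f-q)+\omega bq(w-f)-\omega(p-f_1)f+o(1)\big]\\&=-\rho\big[bq(1-\omega w)-o(1)\big].\end{aligned}$$

The terms in $f$ cancel, which is what controls the feedback from the other agents' experiments.

The event $E$ requires a switch to C. By Lemma 1(b), fewer than $\theta(N-1)$ agents are cooperating at that point. So more than $1+(f_1-\theta)(N-1)$ agents must update together. In both of the cases just considered, for $\lambda\le1$,

$$\mathbb Ee^{\lambda\Delta\Phi_i}\le1-\frac{\lambda\rho}{M}+M\lambda^2\rho+e^{MN}\rho^{\,1+(f_1-\theta)(N-1)}.$$

Here $M$ does not depend on $\rho$, and the last term is absent when $f_1=p-g$. Choose $\lambda$ small, and then $\rho$ small if the last term is present. The right side is then at most $1-\lambda\rho/(2M)$ for all $N\ge2$. In the remaining case, $\Phi_i$ and $\mathbb Ee^{\lambda\Delta\Phi_i}$ are both bounded above. This proves (P2).

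**Simultaneous cooperation.** Consider an opportunity with cohesive set $A$. Then $R\le ML$, and $z_i\ge-ML$ for $i\in A$. Prescribe the coins in three stages.

1. Exactly the cooperators update, until none remain. Each crowded round lowers $R$ by at least $M_1f_1/2$. Each uncrowded round lowers every cooperator's $z_j$ by at least $(p-f_1)/2$. Departing cooperators land at $z_j\ge-2$.
2. Each member of $A$ updates until one more update would make it switch. Nobody else updates. Each update adds at least $bq/2$.
3. All members of $A$ update together, and so $A$ joins $Z$.

This takes at most $ML$ rounds and has probability at least $\min(\rho,1-\rho)^{MNL}$. So (P4) holds.

**Conclusion.** Apply (A.3) from $t_0$, where $\Phi_i\le MK^{0.6}$. W.h.p., at time $t_0+K^{0.65}$, every agent $i$ has either reached $\zeta_i$ or has $\Phi_i\le K^{0.05}$ and is therefore awake. It follows that at least $k$ agents have woken.

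Let $j$ be the $k$-th to wake. By Proposition 2(a), nobody else wakes in the next $3K^{0.2}$ rounds. The $k$ awake agents form a cohesive set, so by Proposition 2(b) one of them reaches its $\zeta_i$ during that interval. This can happen only because $Z$ becomes nonempty. Only awake agents can cooperate, so $Z$ consists of exactly these $k$ agents.

From then on, the others observe $f>w$, and $w>\theta$ by (4). By Lemma 1(b) they never switch. ∎

**Checking the payoffs.** Let $\gamma=0$. Then

$$k=\lfloor N/2\rfloor+1,\qquad q=\theta=s/2<\tfrac12,\qquad b=2\theta V'(\theta)/B.$$

For $B\ge2$ and $0<x<1/2$,

$$(xV'(x))'=B+\ln\frac{1-x}{x}-\frac1{1-x}>0.$$

Since $V'(1/2)=B$, this gives $b<1$. So $b(w_0-\theta)<1/2-\theta$ for some $w_0>1/2$, and (A.6) holds at $w_0$ with $f_1$ slightly above $\theta$. We have $w=1/2$ for odd $N$ and $w=N/(2N-2)$ for even $N$. Theorem 1(i) follows.

In the reference game with $\beta\ge1$, we have $V(\theta)=\ln2$ and hence $\theta<0.35$. The identity $\theta V'(\theta)=V(\theta)+\ln(1-\theta)$ gives $b\le(\ln2-\theta)/\beta$. Therefore

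$$b(\tfrac23-\theta)-(\tfrac12-\theta)\le(0.7-\theta)(\tfrac23-\theta)-(\tfrac12-\theta)=\theta^2-\tfrac{11}{30}\theta-\tfrac1{30}<0.$$

We can thus take $w_0=2/3$, which covers every $N\ge3$.

Finally, $w/g\le N$ for all $N\ge2$. So $\beta\ge N\ln2$ implies $b(w-q)<g$, and Proposition 3 applies with $f_1=p-g$ and any $\rho\in(0,1)$. ∎

### A.5 Full derivation of Theorem 1(ii)

Let $\bar V(x)=\max\{V(y):0\le y\le\min(x,1)\}$. This function is concave, nondecreasing and subadditive, and it equals $V$ on $[0,\theta]$. Choose $\delta>0$ with $\bar V(\delta)\le c/4$. Call a cohort *large* if it has more than $1+\delta(N-1)$ members.

Consider the rounds that contain a cooperator and precede the first large cohort. Give such a round the *level* $\lfloor3\bar V(f)/c\rfloor$, where $f$ is the fraction observed by the cooperators. The number of levels is bounded independently of $N$. Let $T_r$ count these rounds of level at least $r$.

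In a round of level $r$, select a cooperator $j$ that switched most recently, breaking ties by index. Let $x$ be the fraction it observed just before switching. All current cooperators outside its cohort were already cooperating then, so $f\le x+\delta$. By Lemma 1(b), its scores satisfy

$$I_{\mathrm C}>I_{\mathrm D}\ge V(x)\ge\bar V(f)-\frac c4\ge\frac{rc}3-\frac c4.\tag{A.8}$$

Suppose that $j$ has already updated its belief for C at least $(K+T_{r+1})/\delta$ times. Since $\eta_j\ge1/K$, the prior and the rounds of level above $r$ make up at most a share $\delta$ of $n_{\mathrm C}$. Every other observation $x'$ has $\bar V(x')<(r+1)c/3$. Subadditivity gives

$$I_{\mathrm C}<\frac{(r+1)c}3+\frac c4-c=\frac{rc}3-\frac{5c}{12},$$

which contradicts (A.8).

Each agent therefore updates at most $(K+T_{r+1})/\delta+1$ times while selected at level $r$. The selection is made before the coins are tossed, so

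$$\rho\,\mathbb E[\text{number of rounds of level }r]\le N\left(\frac{K+\mathbb ET_{r+1}}{\delta}+1\right).$$

Downward induction on $r$ gives $\mathbb ET_0\le MN^MK$. If no large cohort appears, then almost surely only finitely many rounds contain a cooperator.

In any round that can produce a large cohort, the conditional probability of one is at most $2^N\rho^{1+\delta(N-1)}$. The conditional probability of some nonempty cohort is at least $\rho$. There are at most $T_0+1$ nonempty cohorts up to and including the first large one. Summing over rounds gives

$$\mathbb P(\text{a large cohort ever appears})\le2^N\rho^{\delta(N-1)}(\mathbb ET_0+1).$$

For $\rho$ sufficiently small, the right side is at most $Me^{-2N}K$. This tends to zero when $N\ge\ln K$. ∎

### A.6 Full derivation of Theorem 2

Put $\varepsilon=\ell/B$. Then $\theta\le\varepsilon$ and $s\le2\varepsilon$. We take $\varepsilon_0$ as small as needed. Through (A.12), the constants $M$ depend only on the graph, $g_0$ and $\Lambda$. After that they may depend on all fixed parameters.

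**Cohorts.** Take $\varepsilon_0<1/N$. By Lemma 1(b), a defector can switch only if none of its neighbours is cooperating. In particular it must be free. Call an agent a *survivor* of its cohort until it next defects. The cooperating neighbours of a survivor are all survivors of the same cohort.

The *core* of a cohort is the union of its cohesive subsets. By the preceding remark, $Z$ grows only by acquiring the core of a new cohort.

Order the remaining members $i_1,i_2,\dots$ so that $i_r$ has less than a fraction $p$ of its neighbours in the union of the core and $\{i_r,i_{r+1},\dots\}$. This is possible because no subset of the cohort that strictly contains the core is cohesive. The first survivor in this order always observes $f<p$. Call $i_1$ the *leader*.

**Increments.** Put $t_0=K/(2\Lambda s)$ and $t_1=4\Lambda K/s$. Up to time $t_0$ we have $n_{\mathrm D}\le1+1/(2s)\le3/(4s)$, so nobody cooperates or wakes. W.h.p. every agent has $n_{\mathrm D}\ge1/(3\Lambda^2s)$ at time $t_0$.

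Call a round *busy* if it contains a transient cooperator. Let $\zeta$ be the earlier of $t_1$ and the time at which $\kappa K$ busy rounds have passed. Here $\kappa>0$ is small in terms of $g_0$ and $\Lambda$. The following estimates hold from $t_0$ until $\zeta$, and for any further $O(\ln K)$ rounds.

An agent outside $Z$ has cooperated only in busy rounds. So $n_{\mathrm C}-1$ and $|m_{\mathrm C}-1/2|$ are at most $2\Lambda\kappa$. Recall that $B>1$ and $\gamma<B/2$. By (A.2), an update by a transient cooperator satisfies

$$|\Delta z_i|\le2\Lambda,\qquad \Delta z_i\le-g_0/2\quad\text{if }f<p.\tag{A.9}$$

A free agent has observed cooperation only in busy rounds, so $1/2\le n_{\mathrm D}m_{\mathrm D}\le1$. Thus $m_{\mathrm D}$ and $1/n_{\mathrm D}$ are within a factor $M$ of $s$. Moreover, $V'(m_{\mathrm D})$ and $\ell/s=\varphi(s)/s$ are both within a factor $M$ of $B+\ln(1/s)$. By (A.2), an update by a free defector satisfies

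$$-M\varepsilon\le\Delta z_i\le M\varepsilon s,\qquad \Delta z_i\ge\varepsilon s/M\quad\text{if }f=0.\tag{A.10}$$

These bounds give (P1).

**Busy rounds are rare.** Let $W=16\Lambda/g_0$, and set

$$R=\sum W^{N-r}(z_{i_r}+2\Lambda).$$

The sum runs over the survivors outside the core, in all cohorts. Within a cohort, an update by the first survivor $i_r$ lowers $R$ by at least $W^{N-r}g_0/2$. The later survivors together raise it by at most $4\Lambda W^{N-r-1}=W^{N-r}g_0/4$. Deleting the term of a departing survivor only lowers $R$.

Apart from new cohorts, then, $\mathbb E\Delta R\le-\rho g_0/4$ in a busy round. A new cohort adds at most $M$, and adds nothing unless it has a leader.

To pay for new cohorts, define $\Psi=\sum_j\psi_j$, where

$$\psi_j=\begin{cases}\max(z_j,-2\Lambda)&\text{for a free defector},\\-2\Lambda&\text{for any other defector},\\-g_0/4&\text{for a surviving leader},\\0&\text{for any other cooperator}.\end{cases}$$

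By (A.10), an agent that switches to C has $|z_j|\le M\varepsilon s$ both before and after the switch. A leader therefore leaves at its first update and lands at $z_j\le-g_0/4$. Consequently, no return to D increases $\psi_j$, and

$$\Delta\Psi\le M\varepsilon s-\frac{g_0}4\,\mathbf 1_{\text{a new leader appears}}.$$

Put $U=(4\Lambda/g_0)R+M_1\Psi$, with $M_1$ large enough to offset the contribution of a new cohort to $R$. Since $\rho\ge1/\Lambda$,

$$\mathbb E\Delta U\le-\mathbf 1_{\text{busy}}+M\varepsilon s.\tag{A.11}$$

The process $U$ has bounded increments, is at least $-M$, and is at most zero in rounds that are not busy. By Azuma's inequality, w.h.p. there are at most $M\varepsilon K+K^{0.6}<\kappa K/2$ busy rounds before $\zeta$. So w.h.p. $\zeta=t_1$.

**The potential.** Let $\zeta_i$ be the earlier of $\zeta$ and the time at which $i$ ceases to be free. Set

$$y_i=(-z_i-2\Lambda)^+,\qquad\Phi_i=y_i+M_2\varepsilon U.$$

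By (A.9) and (A.10), $\Delta y_i\le M\varepsilon$ in a busy round. In any other round, a free agent defects and observes $f=0$. Choose $M_2$ large and then $\varepsilon_0$ small. Then (A.11) gives

$$\mathbb E\Delta\Phi_i\le\begin{cases}-\varepsilon&\text{in a busy round},\\-\varepsilon s/M+MM_2\varepsilon^2s<0&\text{in any other round with }y_i\ge1.\end{cases}\tag{A.12}$$

In the remaining case $\Phi_i\le1$. The increments are bounded, so (P2) holds for small $\lambda$.

The same argument applies to $U$ alone. By (A.3) and a union bound, w.h.p. $U\le(\ln K)^2$ before $\zeta$. This gives (P3).

For (P4), use the three stages of Section A.4, with only the transient cooperators updating in the first. That stage lowers $R\le ML$ by at least $g_0/4$ per round. Afterwards no free agent has a cooperating neighbour. By (A.10), the second stage then takes at most $ML$ rounds.

**The final set.** W.h.p., at time $t_1-K^{1/2}$ every free agent has $n_{\mathrm D}\ge3/s$. It then has $m_{\mathrm D}\le s/3$ and $I_{\mathrm D}<\ell$, so it has already woken.

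By Proposition 2, there is no cohesive set of awake free agents just before any waking, nor at time $t_1$. Consider a new core, and let $j$ be the agent that had most recently woken as of the preceding round. In that round, all members of the core were awake and free. Every cohesive subset of the core must therefore contain $j$.

So $j$ is a keystone. The core is connected, because each component of a cohesive set is cohesive. It is not adjacent to any earlier core.

At time $t_1$ all free agents are awake, so no cohesive set is free. Hence $Z$ never grows again, and it satisfies (b) and (c). The set of all agents is cohesive, so $Z$ is nonempty, which gives (a).

It remains to show that everyone outside $Z$ eventually defects. Take $\varepsilon_0<g_0$, so that Lemma 1(d) applies. The survivors outside the core of any cohort then leave one after another. Thus each neighbour of $Z$ outside $Z$ eventually defects, and by Lemma 1(b) it does so forever.

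Suppose that the set of free agents that cooperate infinitely often is nonempty. It is not cohesive, so one of its members eventually observes only fractions below $p$. This contradicts Lemma 1(d).

**The converse.** Before waking, a free agent has $1/(2n_{\mathrm D})\le m_{\mathrm D}\le1/n_{\mathrm D}$. If it remains free, it therefore wakes when

$$1/s-o(1)\le n_{\mathrm D}\le2/s+o(1).$$

W.h.p. this happens between times $(1/s-1-o(1))/(\rho\eta_i)$ and $(2/s+o(1))/(\rho\eta_i)$. The ratio of these times is less than $3$ when $s\le1/4$. With learning rates $3^{N-1}\eta,\dots,3\eta,\eta$, agents that remain free thus wake in decreasing order of learning rate.

Assign the highest rates to the members of the target set, one component after another. When the last member of a component wakes, minimality makes that component the only cohesive set of awake free agents. By Proposition 2 it joins $Z$ before the next waking. After the last component has joined, property (c) leaves no cohesive set free. ∎

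### A.7 Full derivation of Theorem 3

(i) Here $p=(1+\nu)/2$ and $\ell=\ln2+\nu\beta$. Every attainable $x\ge p$ exceeds $p$ strictly, and

$$V(x)-c-\ell=2\beta(x-p)+h(x)-\ln2.$$

So (4) holds for large $\beta$. As $\beta\to\infty$,

$$\theta\to\frac\nu2,\qquad s\to\frac{\nu}{1+\nu},\qquad b\to\frac{\nu}{1+\nu}<\frac12,\qquad p-\theta\to\frac12.$$

Hence $b(w-q)\le b<p-\theta$ for large $\beta$. Proposition 3 applies with $f_1$ slightly above $\theta$, and gives $k=1+\lceil p(N-1)\rceil$ cooperators. This equals $N$ exactly when $\nu>(N-3)/(N-1)$.

(ii) Here $\ell=\ln2$ and $p=c/B$. The only attainable fraction that is at least $p$ is $1$, and $g\ge c/B-1+1/\Delta$. For large $B$, both (4) and $\ell\le\varepsilon_0B$ hold.

A cohesive set contains all neighbours of its members. By connectedness, it is the set of all agents. Theorem 2(a) completes the proof. ∎
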